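\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\U}{\mathrm{U}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}

\title{How much the distribution of $LL^\dagger$ says about Lyapunov exponents}
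\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sutter, Fawzi, and Renner gave bounds on the extremal Lyapunov exponents of independent random matrices $L_i$ in terms of the distribution $\nu$ of $L_iL_i^\dagger$. We study how good a bound that depends only on $\nu$ can be, for invertible complex matrices with integrable $\log\norm{L_i^{\pm1}}$. Their rank-one upper bound on the maximal exponent is attained for every $\nu$. Their lower bound on the minimal exponent is false, and we identify the optimal replacement. Our main result is a min-max lower bound on the maximal exponent of i.i.d.\ matrices. It is within $\log 8$ of the best possible one, for every $\nu$ and in every dimension. For independent matrices that share $\nu$ but need not be identically distributed, we determine all possible Lyapunov spectra. In that setting the optimal lower bound has the minimum and maximum interchanged, and already in dimension three it can be smaller by an arbitrary amount.
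\end{abstract}

\section{Introduction}\label{sec_intro}
The growth of a long product of random matrices is governed by its Lyapunov exponents. They appear as inverse localization lengths, as free energies, and as rates at which trajectories separate. Since they can rarely be calculated, one looks for bounds that involve a single factor of the product. This paper asks how good such bounds can be.

Let $d\geq2$ and let $(L_i)_{i\in\N}$ be independent random matrices in $\GL(d,\C)$ with integrable $\log\norm{L_i^{\pm1}}$. With $\sigma_1\geq\dots\geq\sigma_d$ denoting singular values, the non-asymptotic and asymptotic Lyapunov exponents are
\begin{align}
\gamma_{k,n}:=\frac1n\,\E\log\sigma_k(L_1\cdots L_n)\qquad\text{and}\qquad\gamma_k:=\lim_{n\to\infty}\gamma_{k,n}\,.
\end{align}
For independent and identically distributed (i.i.d.) matrices the limit exists, and it is also the almost sure limit without the expectation~\cite{BL85}.

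Guided by the entropy accumulation theorem, Sutter, Fawzi, and Renner~\cite[Corollary~3.4]{SFR} state that i.i.d.\ matrices with a compactly supported distribution satisfy
\begin{align}
2\gamma_1&\leq\max_{\norm x=1}\E\log\langle x,L_1L_1^\dagger x\rangle\,,\label{eq_SFRup}\\
2\gamma_d&\geq\min_{\norm x=1}\E\log\langle x,L_1L_1^\dagger x\rangle\,.\label{eq_SFRlow}
\end{align}
The first inequality refines a convex bound of Protasov and Jungers~\cite{PJ13}. Many applications call for a \emph{lower} bound on $\gamma_1$. The authors of~\cite{SFR} single this out as a desirable tool, and they expect that their technique does not provide a good one.

The right-hand sides above depend only on the distribution of $L_1L_1^\dagger$. We therefore fix a random positive definite $d\times d$ matrix $P$, with distribution $\nu$, such that
\begin{align}\label{eq_moment}
\E\norm{\log P}<\infty\,.
\end{align}
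This assumption is in force throughout. A \emph{realization} of $\nu$ is a sequence of independent random matrices $L_i$ such that each $L_iL_i^\dagger$ has distribution $\nu$. The unitary factor in the polar decomposition of $L_i$ is unrestricted and may be correlated with $L_iL_i^\dagger$. The best bounds on an exponent that depend only on $\nu$ are its supremum and infimum over the realizations under consideration.

\paragraph{Result.} For a unitary $U$ let $R(P,U)$ be the Cholesky factor of $U^\dagger PU$, i.e., the upper triangular matrix $R$ with positive diagonal and $R^\dagger R=U^\dagger PU$. Define $\phi(U)\in\R^d$ by
\begin{align}\label{eq_phi}
\phi_k(U):=\E\log R(P,U)_{kk}\,.
\end{align}
We prove that every i.i.d.\ realization of $\nu$ satisfies
\begin{align}\label{eq_intro}
\min_U\max_k\phi_k(U)-\log8\;\leq\;\gamma_1\;\leq\;\max_U\max_k\phi_k(U)\,,
\end{align}
and that for each $U$ some i.i.d.\ realization has $\gamma_1=\max_k\phi_k(U)$. The upper bound in~\eqref{eq_intro} is~\eqref{eq_SFRup} in different notation, so~\eqref{eq_SFRup} cannot be improved for any $\nu$. The lower bound is our main result. No bound that depends only on $\nu$ can exceed it by more than $\log8$, whatever the dimension and the condition numbers. The constant can be dropped for $d=2$, but not for $d=3$. Theorem~\ref{thm_iid} gives the precise statement and its counterpart for $\gamma_d$.

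Inequality~\eqref{eq_SFRlow} is false, as Section~\ref{sec_false} shows. The optimal lower bound on $\gamma_d$ in terms of $\nu$ is
\begin{align}\label{eq_correct}
2\gamma_d\geq-\max_{\norm x=1}\E\log\langle x,P^{-1}x\rangle\,.
\end{align}

For realizations that need not be identically distributed we obtain an exact answer. Their Lyapunov spectra are precisely the decreasing vectors in the convex hull of the image of $\phi$ (Theorem~\ref{thm_indep}). The two settings differ sharply. In dimension three there are distributions $\nu$ for which $\gamma_1$ is as large as we like for \emph{every} i.i.d.\ realization, while a realization that alternates between two distributions has all exponents zero. Hence the lower bound in~\eqref{eq_intro} is out of reach of any argument that uses only $\nu$ and independence.

\paragraph{Efficient evaluation.} Let $\nu$ be uniform on a finite list of rational matrices. By a theorem of Yuan and Parrilo~\cite[Theorem~1.3]{YP}, the convex program in~\cite[Proposition~3.6]{SFR} then approximates the optimal upper bound on $\gamma_1$ to within half of Euler's constant. In contrast, we show that the optimal lower bound is NP-hard to approximate within any additive constant (Proposition~\ref{prop_hard}).

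\paragraph{Structure.} Section~\ref{sec_prelim} collects basic facts about $\phi$ and about triangular products. The theorems are stated, proved, and compared with earlier work in Section~\ref{sec_main}. Section~\ref{sec_examples} contains the counterexample to~\eqref{eq_SFRlow} and three examples that delimit the main result.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
Let $[d]:=\{1,\dots,d\}$. Logarithms are natural, and $\norm\cdot$ is the Euclidean or the operator norm. The decreasing rearrangement of $v\in\R^d$ is $v^\downarrow$. The columns of a matrix $U$ in the unitary group $\U(d)$ are $u_1,\dots,u_d$. We write $\vol(x_1,\dots,x_k):=\norm{x_1\wedge\dots\wedge x_k}$ and
\begin{align}
\psi_k(U):=\phi_1(U)+\dots+\phi_k(U)\,,\qquad\psi_0:=0\,.
\end{align}
It is convenient to work with $A_i:=L_i^\dagger$. Then $P_i:=A_i^\dagger A_i$ has distribution $\nu$, and $A^{(n)}:=A_n\cdots A_1$ has the same singular values as $L_1\cdots L_n$. The matrix $A^{(0)}$ is the identity.

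\subsection{Cholesky factors and volumes}
If $A^\dagger A=P$, then $R=R(P,U)$ is the triangular factor in the QR decomposition of $AU$. Thus $R_{kk}$ is the distance from $Au_k$ to the span of $Au_1,\dots,Au_{k-1}$. It lies between $\sigma_d(A)$ and $\sigma_1(A)$, so $\phi$ is continuous by~\eqref{eq_moment}. For any basis $x_1,\dots,x_k$ of the span of $u_1,\dots,u_k$ we have
\begin{align}\label{eq_vol}
\psi_k(U)=\E\log\frac{\vol(Ax_1,\dots,Ax_k)}{\vol(x_1,\dots,x_k)}\,.
\end{align}
The diagonal entries of $R^\dagger R$ and of its inverse give $\langle u_k,P^{-1}u_k\rangle^{-1}\leq R_{kk}^2\leq\langle u_k,Pu_k\rangle$. Equality holds on the left for $k=d$ and on the right for $k=1$. Therefore
\begin{align}\label{eq_outer}
\begin{split}
\max_U\max_k\phi_k(U)&=\tfrac12\max_{\norm x=1}\E\log\langle x,Px\rangle\,,\\
\min_U\min_k\phi_k(U)&=-\tfrac12\max_{\norm x=1}\E\log\langle x,P^{-1}x\rangle\,.
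\end{split}
\end{align}

There is a constant $b_d$ such that, for every fixed $G\in\GL(d,\C)$, every $k\in[d]$, and Haar distributed $U$,
\begin{align}\label{eq_haar}
0\leq\sum_{j=1}^k\log\sigma_j(G)-\E\log\vol(Gu_1,\dots,Gu_k)\leq b_d\,.
\end{align}
Indeed, let $w_j$ be the right singular vectors of $G$. The volume divided by $\sigma_1(G)\cdots\sigma_k(G)$ lies between $|\det(\langle w_i,u_j\rangle)_{i,j\leq k}|$ and $1$. This determinant is distributed as a leading minor of $U$, and the logarithm of its modulus is integrable.

\subsection{Triangular products}
The following fact is classical. We recall the proof because our sequences need not be stationary.
\begin{lemma}\label{lem_tri}
Let $(R_i)_{i\in\N}$ be upper triangular $d\times d$ matrices with positive diagonals. Suppose that $\frac1n\log\norm{R_n}\to0$ and $\frac1n\sum_{i\leq n}\log(R_i)_{kk}\to v_k\in\R$ for all $k$. Then $\frac1n\log\sigma_k(R_n\cdots R_1)\to v^\downarrow_k$.
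\end{lemma}
\begin{proof}
Each entry of $R_n\cdots R_1$ is a sum over at most $(n+1)^d$ monotone sequences of indices. A summand contains fewer than $d$ off-diagonal factors, each of modulus at most $\ee^{o(n)}$, and at most $d$ runs of consecutive diagonal factors. A run of length $m$ in position $k$ contributes $\ee^{mv_k+o(n)}$, uniformly in its endpoints. Hence $\norm{R_n\cdots R_1}\leq\ee^{nv_1^\downarrow+o(n)}$. The diagonal entries give the matching lower bound. The same argument applies to the exterior powers $\wedge^kR_i$, which are triangular in the lexicographic basis, and shows that $\frac1n\log(\sigma_1\cdots\sigma_k)\to v_1^\downarrow+\dots+v_k^\downarrow$.
\end{proof}

\section{Main results and proofs}\label{sec_main}
We begin with i.i.d.\ matrices. Let
\begin{align}
c_d:=\min\Big\{\frac{\log\big((d-1)!\big)}{d-1},\,\log8\Big\}\,,\qquad\text{so that}\quad c_2=0\quad\text{and}\quad c_3=\tfrac12\log2\,.
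\end{align}

\begin{theorem}\label{thm_iid}
Let $\nu$ satisfy~\eqref{eq_moment}. Every i.i.d.\ realization of $\nu$ satisfies
\begin{align}
\min_U\max_k\phi_k(U)-c_d\;&\leq\;\gamma_1\;\leq\;\max_U\max_k\phi_k(U)\,,\label{eq_top}\\
\min_U\min_k\phi_k(U)\;&\leq\;\gamma_d\;\leq\;\max_U\min_k\phi_k(U)+c_d\,.\label{eq_bottom}
\end{align}
Conversely, for every $U\in\U(d)$ there is an i.i.d.\ realization of $\nu$ with Lyapunov spectrum $\phi(U)^\downarrow$.
\end{theorem}
The proof is given in Section~\ref{sec_pf_iid}. By~\eqref{eq_outer}, the two inequalities without $c_d$ are~\eqref{eq_SFRup} and~\eqref{eq_correct}, and both are attained for every $\nu$. Since $\U(d)$ is connected, every number between $\min_U\max_k\phi_k(U)$ and $\max_U\max_k\phi_k(U)$ occurs as $\gamma_1$. For $d=2$ this interval is exactly the set of possible values.

We next drop the assumption of identical distribution. Let $\cC_\nu$ be the convex hull of the compact set $\phi(\U(d))$.
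\begin{theorem}\label{thm_indep}
Let $\nu$ satisfy~\eqref{eq_moment}. For every realization of $\nu$ and every $n\in\N$ there is $v\in\cC_\nu$ such that
\begin{align}
|\gamma_{k,n}-v_k|\leq\frac{b_d}{n}\qquad\text{for all }k\in[d]\,.
\end{align}
Conversely, for every $v\in\cC_\nu$ there is a realization whose Lyapunov spectrum exists and equals $v^\downarrow$. In particular, the Lyapunov spectra of realizations of $\nu$ form the set $\{v\in\cC_\nu:v_1\geq\dots\geq v_d\}$.
\end{theorem}
The proof is given in Section~\ref{sec_pf_indep}.

\begin{corollary}\label{cor_maxmin}
Let $\nu$ satisfy~\eqref{eq_moment}. The smallest value of $\liminf_n\gamma_{1,n}$ over all realizations of $\nu$ is
\begin{align}\label{eq_maxmin}
\max_p\min_U\sum_{k=1}^dp_k\phi_k(U)\,,
\end{align}
where $p$ ranges over probability vectors.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm_indep} the smallest value is $\min_{v\in\cC_\nu}\max_p\sum_kp_kv_k$. Now apply the minimax theorem.
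\end{proof}

Interchanging the maximum and the minimum in~\eqref{eq_maxmin} gives $\min_U\max_k\phi_k(U)$. Up to the constant $c_d$, this interchange is therefore exactly what identical distribution adds to independence. The next statement shows that the gain is unbounded. It also rules out two natural strengthenings of Theorem~\ref{thm_iid}.

\begin{proposition}\label{prop_limits}
Let $d=3$, $C>0$, and $c<\frac19\log2$. Each of the following holds for some compactly supported $\nu$.
\begin{enumerate}
\item[(i)] Every i.i.d.\ realization has $\gamma_1\geq C$, but a realization that alternates between two distributions has $\gamma_1=\gamma_2=\gamma_3=0$.
\item[(ii)] Some i.i.d.\ realization has $\gamma_1<\min_U\max_k\phi_k(U)-c$.
\item[(iii)] Some i.i.d.\ realization has $\gamma_2\geq\max_U\phi(U)^\downarrow_2+C$.
\end{enumerate}
\end{proposition}
The three parts are proved in Examples~\ref{ex_periodic}, \ref{ex_constant}, and~\ref{ex_middle}. The best constant in~\eqref{eq_top} for $d=3$ thus lies between $\frac19\log2$ and $\frac12\log2$. We do not determine it, and we do not claim that $\log8$ is the best dimension-free constant.

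\begin{proposition}\label{prop_hard}
Fix $c>0$. Given a list of rational positive definite matrices, whose dimension is part of the input, let $\nu$ be uniform on the list. It is NP-hard to approximate the infimum of $\gamma_1$ over the i.i.d.\ realizations of $\nu$ within additive error $c$.
\end{proposition}
The proof is given in Appendix~\ref{app_hard}.

\begin{remark}
All optimality statements refer to bounds that depend on $\nu$ alone. The upper bound in~\cite[Corollary~3.3]{SFR} also uses a semigroup containing the matrices, and it can be smaller than~\eqref{eq_SFRup}. Such information may even determine $L_1$ from $L_1L_1^\dagger$, as it does for lower triangular matrices with positive diagonal.
\end{remark}

\subsection{Proof of Theorem~\ref{thm_indep}}\label{sec_pf_indep}
Consider a realization, and let $U_0$ be Haar distributed and independent of it. Define unitaries $U_i$ by the successive QR decompositions
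\begin{align}\label{eq_QR}
A_iU_{i-1}=U_iR_i\,,\qquad R_i=R(P_i,U_{i-1})\,.
\end{align}
Since $U_{i-1}$ is independent of $P_i$, we have $\E\log(R_i)_{kk}=\E\,\phi_k(U_{i-1})$. Let $v:=\frac1n\sum_{i=1}^n\E\,\phi(U_{i-1})$, which lies in $\cC_\nu$. The identity $A^{(n)}U_0=U_nR_n\cdots R_1$ shows that the first $k$ columns of $A^{(n)}U_0$ have expected log-volume $n(v_1+\dots+v_k)$. By~\eqref{eq_haar},
\begin{align}
0\leq\sum_{j=1}^k(\gamma_{j,n}-v_j)\leq\frac{b_d}n\qquad\text{for all }k\in[d]\,.
\end{align}
Taking differences proves the first assertion.

For the converse we read~\eqref{eq_QR} as a definition of $A_i$. Write $v=\sum_jq_j\phi(V_j)$ as a finite convex combination. Choose a deterministic sequence $U_0,U_1,\dots$ from the unitaries $V_j$ in which $V_j$ has asymptotic frequency $q_j$. Let $(P_i)$ be i.i.d.\ with distribution $\nu$, and set
\begin{align}\label{eq_construct}
R_i:=R(P_i,U_{i-1})\qquad\text{and}\qquad A_i:=U_iR_iU_{i-1}^\dagger\,.
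\end{align}
These matrices are independent and satisfy $A_i^\dagger A_i=P_i$. By~\eqref{eq_moment} and the law of large numbers, $(R_i)$ almost surely meets the hypotheses of Lemma~\ref{lem_tri}. Hence $\frac1n\log\sigma_k(A^{(n)})\to v_k^\downarrow$ almost surely. The expectations converge too, because these variables are bounded in modulus by the uniformly integrable sequence $\frac1{2n}\sum_{i\leq n}\norm{\log P_i}$.\qed

\subsection{Proof of Theorem~\ref{thm_iid}}\label{sec_pf_iid}
Theorem~\ref{thm_indep} places the Lyapunov spectrum in $\cC_\nu$, which gives the two inequalities without $c_d$. The choice $U_i=U$ in~\eqref{eq_construct} gives an i.i.d.\ realization with spectrum $\phi(U)^\downarrow$.

For the lower bound on $\gamma_1$ we must find a single $U$ for which all $d$ numbers $\phi_k(U)$ are small. This needs two lemmas. The first allows us to control partial sums instead.

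\begin{lemma}\label{lem_balance}
Let $t\in\R$. If some $U$ satisfies $\psi_k(U)\leq kt$ for all $k\in[d]$, then $\min_U\max_k\phi_k(U)\leq t$.
\end{lemma}
\begin{proof}
The unitaries satisfying the hypothesis form a compact set. Let $U$ maximize $\sum_k\psi_k$ on this set. It suffices to show that $\phi(U)$ is decreasing, since $\phi_1(U)=\psi_1(U)\leq t$.

Suppose that $\phi_k(U)<\phi_{k+1}(U)$. Rotate the columns $u_k,u_{k+1}$ in their plane until $u_k$ has become the old $u_{k+1}$. By~\eqref{eq_vol}, no $\psi_j$ with $j\neq k$ changes. At the end of the rotation $\phi_k$ is the expected log-distance from $Au_{k+1}$ to the span of $Au_1,\dots,Au_{k-1}$, which is at least $\phi_{k+1}(U)$. At some intermediate angle $\phi_k$ therefore equals $\frac12(\phi_k(U)+\phi_{k+1}(U))$. At this angle $\psi_k$ has strictly increased, and $\psi_k=\frac12(\psi_{k-1}+\psi_{k+1})\leq kt$. This contradicts maximality.
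\end{proof}

The second lemma is geometric. For a compact set $K$ let $M_k(K)$ be the maximum of $\vol(x_1,\dots,x_k)$ over $x_1,\dots,x_k\in K$. The maximizers for different $k$ need not be nested, but one sequence comes close to all these maxima.

\begin{lemma}\label{lem_nested}
Let $K\subset\C^d$ be compact and span $\C^d$. There are $x_1,\dots,x_d\in K$ such that
\begin{align}
\vol(x_1,\dots,x_k)\geq8^{-k}M_k(K)\qquad\text{for all }k\in[d]\,.
\end{align}
The same holds, for a possibly different sequence, with $1/k!$ in place of $8^{-k}$.
\end{lemma}
We postpone its proof to Section~\ref{sec_pf_nested}. Consider an i.i.d.\ realization, fix $n\in\N$, and define
\begin{align}
f(x):=\frac1n\sum_{i=0}^{n-1}\E\log\norm{A^{(i)}x}\qquad\text{for }x\neq0\,.
\end{align}
By~\eqref{eq_moment} this function is finite and continuous, and $f(sx)=f(x)+\log s$ for $s>0$. Let $A$ be an independent copy of $A_1$. Because the matrices are identically distributed, $A^{(i)}A$ has the same distribution as $A^{(i+1)}$. The following difference therefore telescopes:
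\begin{align}\label{eq_drift}
\E f(Ax)-f(x)=\frac1n\,\E\log\frac{\norm{A^{(n)}x}}{\norm x}\leq\gamma_{1,n}\,.
\end{align}

The level set $K:=\{x\neq0:f(x)=0\}$ is the image of the unit sphere under $x\mapsto\ee^{-f(x)}x$. It is thus compact and spans $\C^d$. Since $\frac1k\log k!$ increases with $k$, Lemma~\ref{lem_nested} provides a basis $x_1,\dots,x_d\in K$ with
\begin{align}\label{eq_lowvol}
\log\vol(x_1,\dots,x_k)\geq\log M_k(K)-kc_d\qquad\text{for }k\leq d-1\,.
\end{align}
On the other hand, the vectors $\ee^{-f(Ax_j)}Ax_j$ belong to $K$ for every value of $A$. Hence
\begin{align}\label{eq_upvol}
\log\vol(Ax_1,\dots,Ax_k)\leq\log M_k(K)+\sum_{j=1}^kf(Ax_j)\,.
\end{align}
Let $U$ be obtained from $x_1,\dots,x_d$ by Gram--Schmidt orthonormalization. Subtract~\eqref{eq_lowvol} from~\eqref{eq_upvol} and take expectations. By~\eqref{eq_vol} and~\eqref{eq_drift} we obtain
\begin{align}
\psi_k(U)\leq k(\gamma_{1,n}+c_d)\qquad\text{for }k\leq d-1\,.
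\end{align}
This also holds for $k=d$, because $\psi_d(U)=\E\log|\det A|=\sum_k\gamma_{k,n}\leq d\gamma_{1,n}$. Lemma~\ref{lem_balance} now gives $\min_U\max_k\phi_k(U)\leq\gamma_{1,n}+c_d$. Letting $n\to\infty$ completes the proof of~\eqref{eq_top}.

Finally, the matrices $(L_i^\dagger)^{-1}$ form an i.i.d.\ realization of the distribution of $P^{-1}$, with maximal exponent $-\gamma_d$. If $J$ is the permutation matrix that reverses the coordinates, then $R(P^{-1},UJ)=J(R(P,U)^\dagger)^{-1}J$. The entries of $\phi$ are thereby negated and reversed. Applying~\eqref{eq_top} to this realization gives~\eqref{eq_bottom}.\qed

\subsection{Proof of Lemma~\ref{lem_nested}}\label{sec_pf_nested}
We first show how to extend a given tuple and how to order a tuple of maximal volume. We then alternate the two operations, doubling the length each time.

Write $M_k=M_k(K)$. For $N\in[d]$ let $T$ be a $d\times N$ matrix whose columns lie in $K$ and have volume $M_N$. Its singular values $\tau_1\geq\dots\geq\tau_N$ have product $M_N>0$. Let $T_I$ denote the columns indexed by $I\subset[N]$. For any matrix $B$ with $N$ columns, $\sum_{|I|=m}\vol(B_I)^2$ is the $m$-th elementary symmetric polynomial in the squared singular values. In particular
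\begin{align}\label{eq_CB}
\sigma_1(B)\cdots\sigma_m(B)\leq\binom Nm^{1/2}\max_{|I|=m}\vol(B_I)\,.
\end{align}

\paragraph{Extending a tuple.} Let $S$ be a linearly independent $s$-tuple in $K$ with $s\leq N$, and let $\Pi$ project onto its orthogonal complement. The matrix $T-\Pi T$ has rank at most $s$, so $\sigma_j(\Pi T)\geq\tau_{s+j}$. Moreover $\vol(S,T_I)=\vol(S)\vol(\Pi T_I)$. Applying~\eqref{eq_CB} to $\Pi T$ gives
\begin{align}\label{eq_exchange}
\max_{|I|=N-s}\vol(S,T_I)\geq\binom Ns^{-1/2}\vol(S)\,\frac{M_N}{\tau_1\cdots\tau_s}\,.
\end{align}
The left-hand side is at most $M_N$. Choosing $S$ of maximal volume yields the first inequality in
\begin{align}\label{eq_tau}
\binom Ns^{-1/2}M_s\leq\tau_1\cdots\tau_s\leq\binom Ns^{1/2}M_s\,,
\end{align}
and the second is~\eqref{eq_CB} for $T$. Inserting the second inequality into~\eqref{eq_exchange} shows that every $S$ extends to an $N$-tuple $S'$ in $K$ with
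\begin{align}\label{eq_extend}
\frac{M_N}{\vol(S')}\leq\binom Ns\frac{M_s}{\vol(S)}\,.
\end{align}
Starting from a longest vector and using~\eqref{eq_extend} with $N=s+1$ at each step proves the version of the lemma with $1/k!$.

\paragraph{Ordering a maximal tuple.} We claim that there is a chain $I_1\subset\dots\subset I_N=[N]$ with $|I_m|=m$ and
\begin{align}\label{eq_order}
\vol(T_{I_m})\geq\frac{M_m}{\sqrt N\binom Nm}\qquad\text{for all }m\in[N]\,.
\end{align}
Let $w_1,\dots,w_N\in\C^N$ be the right singular vectors of $T$. Let $\omega_m:=w_1\wedge\dots\wedge w_m$, with coordinates $\omega_m(I)$ in the standard basis. This is a unit eigenvector of the positive operator $\wedge^m(T^\dagger T)$, whose diagonal entries are the numbers $\vol(T_I)^2$. Hence
\begin{align}
\vol(T_I)\geq\tau_1\cdots\tau_m\,|\omega_m(I)|\,.
\end{align}
Call an $m$-set $I$ \emph{heavy} if $|\omega_m(I)|^2\geq\big(N\binom Nm\big)^{-1}$. By~\eqref{eq_tau}, it suffices to find a full chain of heavy sets.

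Let $\cB_m$ consist of the $m$-sets that are not the last member of a chain $I_1\subset\dots\subset I_m$ of heavy sets of sizes $1,\dots,m$. Let $\omega_m'$ be $\omega_m$ with all coordinates outside $\cB_m$ set to zero. Put $\omega_0=1$, $\cB_0=\emptyset$, and $\omega'_0=0$. A set in $\cB_m$ either is not heavy or has all its $(m-1)$-subsets in $\cB_{m-1}$. Sets of the first kind contribute less than $1/N$ to $\norm{\omega'_m}^2$. On sets of the second kind, the coordinates of $\omega_m=\omega_{m-1}\wedge w_m$ agree with those of $\omega_{m-1}'\wedge w_m$. Exterior multiplication by a unit vector is a contraction, so
\begin{align}
\norm{\omega_m'}^2<\norm{\omega_{m-1}'}^2+\frac1N\,.
\end{align}
It follows that $\norm{\omega'_N}<1=\norm{\omega_N}$. Thus $[N]\notin\cB_N$, which proves~\eqref{eq_order}.

\paragraph{Doubling.} Write $\ell_k:=M_k/\vol(x_1,\dots,x_k)$. Let $x_1$ be a longest vector of $K$, so that $\ell_1=1$. Suppose that $x_1,\dots,x_s$ have been chosen, where $s<d$ is a power of two, and that
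\begin{align}\label{eq_induct}
\ell_s\leq4^s/\sqrt s\,.
\end{align}
Let $K'$ be the projection of $K$ onto the orthogonal complement of these vectors, and let $N:=\min\{s,d-s\}$. By~\eqref{eq_extend},
\begin{align}\label{eq_quotient}
M_{s+m}\leq\ell_s\binom{s+m}s\vol(x_1,\dots,x_s)\,M_m(K')\qquad\text{for }m\in[N]\,.
\end{align}
Take an $N$-tuple of maximal volume in $K'$, order it as in~\eqref{eq_order}, and let $x_{s+1},\dots,x_{s+N}$ be preimages in $K$. Then~\eqref{eq_induct} and~\eqref{eq_quotient} give, for $m\in[N]$,
\begin{align}
\ell_{s+m}\leq\ell_s\binom{s+m}s\sqrt s\binom sm\leq4^s\,\frac{(s+m)!}{m!\,m!\,(s-m)!}\leq4^s\cdot4^m4^m2^{s-m}=8^{s+m}\,.
\end{align}
The third inequality holds because each term in the multinomial expansion of $(\frac14+\frac14+\frac12)^{s+m}$ is at most one.

If $s+N=d$ we are done. Otherwise $N=s$. The full new tuple has maximal volume in $K'$, so~\eqref{eq_quotient} gives $\ell_{2s}\leq\binom{2s}s\ell_s\leq\frac124^s\ell_s$. This implies~\eqref{eq_induct} for $2s$, and the construction continues.\qed

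\subsection{Comparison with existing results}\label{sec_comparison}
For i.i.d.\ matrices, the inclusion of the spectrum in $\cC_\nu$ is a consequence of Furstenberg's formula~\cite{Fur63,BL85}, and~\eqref{eq_QR} is the usual QR method~\cite{BGGS}. The inequalities without $c_d$ in Theorem~\ref{thm_iid} are therefore not new. A variant of~\eqref{eq_correct} also appears in~\cite[Remark~3.8]{SFR}. What we add to them is that they are attained for every $\nu$.

Theorem~\ref{thm_indep} connects two known cases. If $P$ is deterministic, the image of $\phi$ is the convex hull of the permutations of $(\frac12\log\sigma_k(P))_k$, by the Weyl--Horn theorem~\cite{Horn54} or Kostant's convexity theorem~\cite{Kos73}. If $\nu$ is unitarily invariant, the image is a single point, as in Newman's formula~\cite{New86}. In both cases the image is convex, so neither shows the phenomenon of Proposition~\ref{prop_limits}(i).

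The general lower bounds on $\gamma_1$ in terms of $\nu$ that we know of come from Furstenberg's formula. They are $\gamma_1\geq\frac1k\min_U\psi_k(U)$ for $k\in[d]$, where $k=d$ is the determinant bound. All of them are dominated by~\eqref{eq_maxmin}, which is the bound to use when a loss of $c_d$ is too large. In Example~\ref{ex_periodic} they give at most zero, whereas~\eqref{eq_top} gives an arbitrarily large value. The lower bounds of Protasov and Jungers~\cite{PJ13} use nonnegativity, and those of Lemm and Sutter~\cite{LS} use the gap and alignment hypotheses of the avalanche principle. They rely on more than $\nu$, and may be stronger where they apply.

The rotation in Lemma~\ref{lem_balance} is familiar from triangular decompositions of a single matrix~\cite{JHL08}. In Lemma~\ref{lem_nested}, the factor $1/k!$ is the known guarantee for greedy volume maximization~\cite{CM09}. On its own it would give a constant of order $\log d$. Nikolov~\cite{Nik} achieves a simply exponential factor in polynomial time for each $k$ separately, whereas we need one sequence for all $k$. Doubling is a standard device for such incremental problems~\cite{LNRW}. Our ordering step uses the exterior algebra mechanism behind Lyons' stochastic domination theorem for determinantal measures~\cite{Lyons03}.

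\section{Examples}\label{sec_examples}
\subsection{A counterexample to~\eqref{eq_SFRlow}}\label{sec_false}
\begin{example}
Let $t>0$ and let $(L_i)$ be i.i.d.\ and uniform on the four matrices $\ee^{\pm tH_1/2}$, $\ee^{\pm tH_2/2}$, where
\begin{align}
H_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\qquad\text{and}\qquad H_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{align}
All determinants equal one, so $\gamma_2\leq0$. For a density matrix $X$, the numbers $r_j:=\tr XH_j$ satisfy $r_1^2+r_2^2\leq1$, and $\tr X\ee^{\pm tH_j}=\cosh t\pm r_j\sinh t$. Hence
\begin{align}
\E\log\tr XL_1L_1^\dagger=\frac14\sum_{j=1}^2\log\big(1+(1-r_j^2)\sinh^2t\big)\geq\frac12\log\cosh t>0\,.
\end{align}
Thus~\eqref{eq_SFRlow} fails, by an amount that is unbounded in $t$.
\end{example}

Since the estimate holds for every density matrix, it also refutes the lower bounds in~\cite[Theorem~3.1 and Corollary~3.3]{SFR}. The gap in their proof is that the minimizer $\bar W$ depends on the whole product. The matrix $X$ in~\cite[Eq.~(49)]{SFR} is then not independent of $L_i$, and Eq.~(48) there does not follow. The upper bounds in these statements are unaffected. By Corollary~\ref{cor_maxmin}, inequality~\eqref{eq_SFRlow} becomes true when $\gamma_d$ is replaced by $\gamma_1$.

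The error carries over to~\cite[Example~4.2]{SFR}, which deduces $\gamma_1\leq\frac14\log\frac54\approx0.056$ for the recursion $y_{n+1}=\pm y_n-y_{n-1}$ with independent uniform signs. Multiplying $y_n$ by the periodic signs $+,+,-,-,\dots$ turns this into the random Fibonacci recursion $y_{n+1}=\pm y_n+y_{n-1}$. By Viswanath~\cite{Vis00}, the true value is $\log1.1319\ldots\approx0.124$.

\subsection{Strong diagonal noise}\label{sec_noise}
The next two examples use noise to reduce the minimization over $U$ to a finite problem. Fix $Y\in\GL(d,\C)$, and let $Z$ be a random element of $\GL(d,\C)$ with finitely many values. Let $\xi_1,\dots,\xi_d$ be independent, uniform on $[-1,1]$, and independent of $Z$. For $\beta>0$ let $\nu_\beta$ be the distribution of $A^\dagger A$, where
\begin{align}\label{eq_noise}
A:=Z\diag(\ee^{\beta\xi_1},\dots,\ee^{\beta\xi_d})\,Y^{-1}\,.
\end{align}
For $I\subset[d]$ let $y_I$ and $z_I$ be the exterior products of the columns of $Y$ and $Z$ indexed by $I$, and put
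\begin{align}
h(I):=\E\log\norm{z_I}-\log\norm{y_I}\,.
\end{align}
A \emph{chain} is a sequence $I_1\subset\dots\subset I_d=[d]$ with $|I_k|=k$. If $U$ is obtained by orthonormalizing the columns of $Y$ in the order given by a chain, then $\psi_k(U)=h(I_k)$ by~\eqref{eq_vol}.

\begin{lemma}\label{lem_noise}
For the distributions $\nu_\beta$ we have
\begin{align}
\liminf_{\beta\to\infty}\,\min_U\max_k\phi_k(U)\geq\min_{\mathrm{chains}}\max_k\frac{h(I_k)}k\,.
\end{align}
\end{lemma}
\begin{proof}
Expand $u_1\wedge\dots\wedge u_k=\sum_{|I|=k}a_Iy_I$, and let $\xi_I:=\sum_{j\in I}\xi_j$. Then $\psi_k(U)$ is the expectation of $\log\norm{\sum_Ia_I\ee^{\beta\xi_I}z_I}$. For $a_I\neq0$ put $\eta_I:=\log|a_I|+\beta\xi_I+\log\norm{z_I}$. The $z_I$ form a basis, so the logarithm above differs from $\max_I\eta_I$ by at most a constant independent of $U$ and $\beta$. For $I\neq I'$ the density of $\xi_I-\xi_{I'}$ is at most $\frac12$. Hence $|\eta_I-\eta_{I'}|\leq\sqrt\beta$ has probability at most $\beta^{-1/2}$. Outside these events the difference is $O(\ee^{-\sqrt\beta})$. Therefore, uniformly in $U$,
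\begin{align}\label{eq_max}
\psi_k(U)=\E\max_I\eta_I+o(1)\qquad\text{as }\beta\to\infty\,.
\end{align}

Take a sequence $\beta\to\infty$ that realizes the limit inferior and along which minimizers $U_\beta$ converge. Recall that $\max_j\phi_j\geq\psi_k/k$ for every $k$. Suppose first that, for some $k$, two coefficients $a_I$ and $a_{I'}$ have nonzero limits. Since $\E\max\{\xi_I,\xi_{I'}\}>0$, equation~\eqref{eq_max} gives $\psi_k(U_\beta)\to\infty$, and we are done. Otherwise, for each $k$ exactly one coefficient $a_{I_k}$ has a nonzero limit, and this limit has modulus $1/\norm{y_{I_k}}$. The sets $I_k$ form a chain, because the corresponding subspaces are nested. Keeping only the term $I_k$ in~\eqref{eq_max} gives $\liminf\psi_k(U_\beta)\geq h(I_k)$.
\end{proof}

From now on $d=3$, and we abbreviate sets by listing their elements.

\begin{example}[Identical distribution cannot be dropped]\label{ex_periodic}
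Let $t>1$ and $Y=\diag(t,1,t^{-1})F$, where $F$ is the unitary $3\times3$ Fourier matrix. All entries and all $2\times2$ minors of $F$ have modulus $1/\sqrt3$. Hence $|\det Y|=1$ and
\begin{align}
\norm{y_I}=\ee^a\quad\text{for }|I|\in\{1,2\}\,,\qquad\text{where}\quad\ee^{2a}:=\tfrac13(t^2+1+t^{-2})>1\,.
\end{align}
Let $Z$ be deterministic with first column $e_1$. Let its other two columns be orthogonal to $e_1$, have length $\ee^{2a}$, and span a parallelogram of area one. Then
\begin{align}
h(1)=h(23)=-a\,,\qquad h(2)=h(3)=h(12)=h(13)=a\,,\qquad h(123)=0\,.
\end{align}
Every chain has $h(I_1)=a$ or $h(I_2)=a$. By Lemma~\ref{lem_noise} and Theorem~\ref{thm_iid}, for large $\beta$ every i.i.d.\ realization of $\nu_\beta$ satisfies $\gamma_1\geq\frac a2-1$.

On the other hand, the column orders $(1,2,3)$ and $(2,3,1)$ give unitaries $V$ and $V'$ with
\begin{align}
\phi(V)=(-a,2a,-a)\qquad\text{and}\qquad\phi(V')=(a,-2a,a)\,.
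\end{align}
Alternating $V$ and $V'$ in~\eqref{eq_construct} produces a realization with all exponents zero. Since $a\to\infty$ as $t\to\infty$, this proves Proposition~\ref{prop_limits}(i).
\end{example}

\begin{example}[The constant cannot be dropped]\label{ex_constant}
For $\theta,\alpha\in(0,\frac\pi2)$ put $\kappa:=2\sin\alpha\,(1-\sin^2\theta\sin^2\alpha)^{1/2}$. This number can be made arbitrarily close to $2$. Let $Y$ have the columns
\begin{align}
y_1=(\kappa^{1/3},0,0)\qquad\text{and}\qquad y_{2},y_3=(\cos\theta,\,\sin\theta\cos\alpha,\,\pm\sin\theta\sin\alpha)\,.
\end{align}
Then $\norm{y_2}=\norm{y_3}=1$, $\norm{y_{12}}=\norm{y_{13}}=\kappa^{1/3}\sin\theta$, and $\norm{y_{23}}=\kappa\sin\theta$. Let $Z$ be $Y$ with its columns permuted uniformly at random. Averaging over the permutation gives
\begin{align}
h(2)=h(3)=\tfrac19\log\kappa\qquad\text{and}\qquad h(12)=h(13)=\tfrac29\log\kappa\,.
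\end{align}
Every chain contains one of these four sets. By Lemma~\ref{lem_noise}, $\min_U\max_k\phi_k(U)\geq\frac19\log\kappa-o(1)$ as $\beta\to\infty$.

Now take i.i.d.\ copies $A_i$ of the matrix~\eqref{eq_noise} itself. Then $Y^{-1}A^{(n)}Y$ has one nonzero entry in each row and column. Given the permutations, the logarithm of each such entry is a sum of $n$ independent, bounded, centered variables. Hence $\gamma_1=0$, which proves Proposition~\ref{prop_limits}(ii).
\end{example}

\subsection{Intermediate exponents}
By Theorem~\ref{thm_iid}, the spectra $\phi(U)^\downarrow$ account for the full range of $\gamma_1$ and of $\gamma_d$ up to a constant. This fails for intermediate exponents.

\begin{example}\label{ex_middle}
Fix $a\geq1$ and let $\varepsilon>0$ be small. Let $W\in\U(2)$ and $W'\in\U(3)$ be Haar distributed. Let the $A_i$ be i.i.d.\ and distributed as
\begin{align}
B_1=\diag(\ee^{-4a},1,1)\,,\quad B_2=\diag(1,\ee^{a/\varepsilon},1)(1\oplus W)\,,\quad B_3=\diag(\ee^{2a/\varepsilon},1,1)W'
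\end{align}
with probabilities $1-2\varepsilon$, $\varepsilon$, and $\varepsilon$. Accordingly $\phi=(1-2\varepsilon)\phi^{(1)}+\varepsilon\phi^{(2)}+\varepsilon\phi^{(3)}$. The entries of $\phi^{(1)}$ are nonpositive. Those of $\phi^{(2)}$ and $\phi^{(3)}$ are nonnegative, with sums $a/\varepsilon$ and $2a/\varepsilon$.

Let $\delta$ be the distance from $u_1$ to $\C e_1$. Keeping only the expanded coordinate gives $\phi_1^{(2)}\geq a/\varepsilon+\log\delta-O(1)$ and $\phi_1^{(3)}\geq2a/\varepsilon-O(1)$. Also $\phi_3^{(2)}=-\E\log\norm{(B_2^\dagger)^{-1}u_3}\leq O(1)$, by keeping the first and third coordinates. The implied constants are absolute. It follows that
\begin{align}
\phi_1\leq3a+\tfrac{1-2\varepsilon}2\log(\ee^{-8a}+\delta^2)\,,\qquad\phi_2\leq\varepsilon\log\tfrac1\delta+O(\varepsilon)\,,\qquad\phi_3\leq O(\varepsilon)\,.
\end{align}
If $\delta\leq\ee^{-4a}$, then $\phi_1\leq0$ for small $\varepsilon$. Otherwise $\phi_2\leq O(a\varepsilon)$. Hence $\max_U\phi(U)^\downarrow_2\leq O(a\varepsilon)$.

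To estimate $\gamma_2$, cut the sequence just before each factor of type $B_3$. After an initial segment, the block products $G$ are i.i.d.\ and have mean length $1/\varepsilon$. Their distribution is invariant under right multiplication by unitaries, so the map $\phi$ associated with $G^\dagger G$ is constant. By Theorem~\ref{thm_indep} and~\eqref{eq_haar}, their second exponent is $\E\log\sigma_2(G)+O(1)$. The law of large numbers then gives $\gamma_2=\varepsilon\,\E\log\sigma_2(G)+O(\varepsilon)$.

Up to the factor $W'$, the matrix $G$ is the direct sum of a scalar and a $2\times2$ matrix with singular values at least one. Thus $\sigma_2(G)\geq1$. Suppose that the initial factor of the block is followed by at most $1/(4\varepsilon)$ further factors, at least one of them of type $B_2$. Then both summands have norm at least $\ee^{a/\varepsilon}$, so $\sigma_2(G)\geq\ee^{a/\varepsilon}$. As $\varepsilon\to0$, the probability of this event tends to
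\begin{align}
\int_0^{1/4}\ee^{-s}(1-\ee^{-s})\,\mathrm ds=\tfrac12(1-\ee^{-1/4})^2>\tfrac1{50}\,.
\end{align}
Therefore $\gamma_2\geq a/50$ for small $\varepsilon$. Choosing $a$ large and then $\varepsilon$ small proves Proposition~\ref{prop_limits}(iii).
\end{example}

\appendix
\section{Proof of Proposition~\ref{prop_hard}}\label{app_hard}
Khachiyan~\cite{Kha95} proved that it is NP-hard to decide whether some $d$ of $m$ given vectors $v_1,\dots,v_m\in\mathbb Q^d$ are linearly dependent. We may assume that the vectors span $\mathbb Q^d$. We may also assume $m\geq2d$. Otherwise we pass to the Gale dual configuration in $\mathbb Q^{m-d}$, whose maximal minors equal the complementary original ones up to signs and a common nonzero factor. After clearing denominators the vectors are integral.

Let $H:=1+\max_j\norm{v_j}$ and $0<\varepsilon<1$. Let $\nu$ be uniform on the $m$ matrices $v_jv_j^\dagger+\varepsilon^2\,\mathrm{id}$. The square root of each has $d-1$ singular values equal to $\varepsilon$, and the remaining one is at most $H$.

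Suppose that $d$ of the vectors are dependent, and choose $U$ with $u_1$ orthogonal to them. Put $t:=\frac dm\log\varepsilon+\log H$. Then $\psi_1(U)\leq t$. For $k\geq2$ we have $\psi_k(U)\leq(k-1)\log\varepsilon+\log H\leq kt$, because $\frac{k-1}k\geq\frac12\geq\frac dm$. By Lemma~\ref{lem_balance} and Theorem~\ref{thm_iid}, some i.i.d.\ realization has $\gamma_1\leq t$.

Suppose instead that any $d$ of the vectors are independent. Then any $d$ of them form a matrix with determinant of modulus at least one and with norm at most $\sqrt d\,H$. Its smallest singular value is at least $(\sqrt d\,H)^{1-d}$. For every unit vector $x$, at most $d-1$ indices $j$ can therefore satisfy $|\langle v_j,x\rangle|<(dH)^{-d}$. By Corollary~\ref{cor_maxmin}, every i.i.d.\ realization has
\begin{align}
\gamma_1\geq\min_U\phi_1(U)\geq\frac{d-1}m\log\varepsilon-d\log(dH)\,.
\end{align}
This exceeds $t$ by $\frac1m\log\frac1\varepsilon-\log H-d\log(dH)$. The gap is larger than $2c$ for a rational $\varepsilon$ with polynomially many bits, so an approximation within $c$ distinguishes the two cases.\qed

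\begin{thebibliography}{99}

\bibitem{BGGS}
G.~Benettin, L.~Galgani, A.~Giorgilli, and J.-M. Strelcyn.
Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems; a method for computing all of them.
{\em Meccanica}, 15:9--30, 1980.

\bibitem{BL85}
P.~Bougerol and J.~Lacroix.
{\em Products of Random Matrices with Applications to Schr\"odinger Operators}.
Birkh\"auser, 1985.

\bibitem{CM09}
A.~\c{C}ivril and M.~Magdon-Ismail.
On selecting a maximum volume sub-matrix of a matrix and related problems.
{\em Theoretical Computer Science}, 410:4801--4811, 2009.

\bibitem{Fur63}
H.~Furstenberg.
Noncommuting random products.
{\em Trans. Amer. Math. Soc.}, 108:377--428, 1963.

\bibitem{Horn54}
A.~Horn.
On the eigenvalues of a matrix with prescribed singular values.
{\em Proc. Amer. Math. Soc.}, 5:4--7, 1954.

\bibitem{JHL08}
Y.~Jiang, W.~W. Hager, and J.~Li.
The generalized triangular decomposition.
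{\em Mathematics of Computation}, 77:1037--1056, 2008.

\bibitem{Kha95}
L.~Khachiyan.
On the complexity of approximating extremal determinants in matrices.
{\em Journal of Complexity}, 11:138--153, 1995.

\bibitem{Kos73}
B.~Kostant.
On convexity, the Weyl group and the Iwasawa decomposition.
{\em Ann. Sci. \'Ecole Norm. Sup.}, 6:413--455, 1973.

\bibitem{LS}
M.~Lemm and D.~Sutter.
Quantitative lower bounds on the Lyapunov exponent from multivariate matrix inequalities.
arXiv:2001.09115.

\bibitem{LNRW}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson.
A general approach for incremental approximation and hierarchical clustering.
{\em SIAM Journal on Computing}, 39:3633--3669, 2010.

\bibitem{Lyons03}
R.~Lyons.
Determinantal probability measures.
{\em Publ. Math. IH\'ES}, 98:167--212, 2003.

\bibitem{New86}
C.~M. Newman.
The distribution of Lyapunov exponents: Exact results for random matrices.
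{\em Communications in Mathematical Physics}, 103:121--126, 1986.

\bibitem{Nik}
A.~Nikolov.
Randomized rounding for the largest simplex problem.
arXiv:1412.0036.

\bibitem{PJ13}
V.~Protasov and R.~Jungers.
Lower and upper bounds for the largest Lyapunov exponent of matrices.
{\em Linear Algebra and its Applications}, 438:4448--4468, 2013.

\bibitem{SFR}
D.~Sutter, O.~Fawzi, and R.~Renner.
Bounds on Lyapunov exponents via entropy accumulation.
arXiv:1905.03270. Statement and equation numbers refer to the arXiv version.

\bibitem{Vis00}
D.~Viswanath.
Random Fibonacci sequences and the number $1.13198824\ldots$
{\em Mathematics of Computation}, 69:1131--1155, 2000.

\bibitem{YP}
C.~Yuan and P.~A. Parrilo.
Semidefinite relaxations of products of nonnegative forms on the sphere.
arXiv:2102.13220.

\end{thebibliography}
\end{document}
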